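# Deflation by extra right-hand sides in randomized block Kaczmarz methods for ill-conditioned regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized block Kaczmarz methods solve large regression problems while touching only a few columns at a time. When there are several right-hand sides, one block can serve all of them. This saves work in each step, but the number of steps is still set by the smallest of the eigenvalues $\mu_1\le\mu_2\le\cdots$ of the mean projection. In this paper, we ask whether extra right-hand sides can also reduce the number of steps, and we show that they can. First, we append $k$ random right-hand sides with known solutions and finish with one small least squares correction. For every sampling distribution, this replaces $\mu_1$ in the convergence rate by the *mean* of $\mu_1,\dots,\mu_{k+1}$. No spectral gap or spectral information is needed. Second, we combine the device with momentum, and obtain an accelerated rate that does not depend on the $j$ smallest eigenvalues from $2j-1$ extra right-hand sides. Third, we show that the exponent in the first result is sharp within a factor of two, even almost surely. Thus the mean cannot be replaced by $\mu_{k+1}$, as the theory of block conjugate gradients would suggest. Finally, we observe that a published sampling rule for kernel regression does not converge in general, and we determine exactly how many extra right-hand sides restore convergence.

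**Keywords** Block Kaczmarz method · Multiple right-hand sides · Deflation · Kernel regression · Products of random projections

## 1 Introduction

Kernel regression leads to least squares problems whose coefficient matrix is too large to store, although any column can be generated on demand. Randomized Kaczmarz and coordinate descent methods suit this situation (Strohmer & Vershynin, 2009; Leventhal & Lewis, 2010; Needell et al., 2015). In their work on face verification, Li and Wu (2022) applied such a method to many right-hand sides at once. Each sampled block is generated and factorized only once, so a further right-hand side costs very little.

The speed of these methods is governed by the mean $M$ of the random orthogonal projection used in one step. If $\mu_1\le\mu_2\le\cdots$ are the eigenvalues of $M$, the mean squared error contracts by $1-\mu_1$ per step (Gower & Richtárik, 2015). Errors along the smallest singular vectors do decay at this order (Steinerberger, 2021). Momentum improves the factor to $1-\sqrt{\mu_1/\nu}$, where $\nu$ is a variance parameter (Liu & Wright, 2016; Tu et al., 2017; Gower et al., 2018). Well-chosen blocks make $\mu_1$ insensitive to *large* outlying singular values (Mutný et al., 2020; Dereziński & Rebrova, 2024; Dereziński et al., 2025; Xiang et al., 2025).

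However, a single *small* singular value can spoil all of these rates. One may constrain the iterates to a subspace chosen beforehand, in which case the rate depends on the quality of that subspace (Lok & Rebrova, 2025). There are also bounds free of any condition number, but they are sublinear (Dereziński & Dong, 2026).

Krylov methods have a classical remedy. With $k+1$ right-hand sides, the block conjugate gradient method converges as if the $k$ smallest eigenvalues were absent (O'Leary, 1980). It can therefore pay to append random right-hand sides (Chen et al., 2025). Since right-hand sides are nearly free in the method of Li and Wu, the following question arises.

> Can extra right-hand sides make a randomized Kaczmarz method converge in fewer steps, and if so, which quantity takes the place of $\mu_1$?

The Krylov argument does not apply, because a product of random projections is not a polynomial in a fixed matrix. We have not found the question in the literature, and we answer it in this work.

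First, we show that $k$ auxiliary right-hand sides give the convergence factor

$$
\rho_k=\Big(\prod_{i=1}^{k+1}(1-\mu_i)\Big)^{\frac1{k+1}}\le 1-\frac{\mu_1+\cdots+\mu_{k+1}}{k+1}. \tag{1}
$$

The classical factor is $\rho_0$. The result holds for every sampling distribution, so it adds to the gains from well-chosen blocks. Second, with momentum and $k=2j-1$, we obtain the factor $1-\frac12\sqrt{\mu_{j+1}/\nu}$. Third, we construct problems whose almost sure convergence factor is arbitrarily close to $\rho_k^2$. Finally, we apply (1) to the sampling rule of Li and Wu, for which $\mu_1=0$.

The paper proceeds as follows. Section 2 recalls the block Kaczmarz method. In Sect. 3, we present the deflated method and prove (1). Section 4 treats momentum, and Sect. 5 treats sharpness. Examples are given in Sect. 6 and conclusions in Sect. 7. All statements concern exact arithmetic. Table 1 collects the notation.

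**Table 1** Notation

| Notation | Description |
|---|---|
| $n,\ r,\ d$ | Numbers of rows, columns and given right-hand sides |
| $k,\ q$ | Number of auxiliary right-hand sides, $0\le k<r$, and $q=k+1$ |
| $B_\tau$ | Columns of $B$ indexed by $\tau\subseteq[r]=\{1,\dots,r\}$ |
| $A^\dagger,\ \mathscr R(A),\ \Pi_A$ | Moore–Penrose inverse, range, and the projection $AA^\dagger$ |
| $\sigma_i(A)$ | The $i$-th largest singular value of $A$ |
| $e_q(A)$ | The $q$-th elementary symmetric function of the eigenvalues of $A$ |
| $\wedge^qA$ | The $q$-th compound matrix (exterior power) of $A$ |
| $\preceq$ | The positive semidefinite order |
| Gaussian matrix | A matrix with independent standard normal entries |

## 2 The randomized block Kaczmarz method and its convergence rate

Let $B\in\mathbb R^{n\times r}$ have full column rank and let $T\in\mathbb R^{n\times d}$. We seek the minimizer $X_{LS}=B^\dagger T$ of $\|BX-T\|_F$. Let $\tau_1,\tau_2,\dots$ be independent copies of a random subset $\tau$ of $[r]$, with an arbitrary distribution. Starting from $X^{(0)}=0$ and $Z_0=T$, the method computes

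$$
W_\ell=B_{\tau_\ell}^\dagger Z_{\ell-1},\qquad X^{(\ell)}(\tau_\ell,:)=X^{(\ell-1)}(\tau_\ell,:)+W_\ell,\qquad Z_\ell=Z_{\ell-1}-B_{\tau_\ell}W_\ell, \tag{2}
$$

and leaves the other rows of $X$ unchanged. This is the block coordinate descent iteration of Needell et al. (2015). Following Li and Wu (2022), we call it a block Kaczmarz method. The row-action version is treated in Corollary 3.4.

Denote by

$$
P_\tau=B_\tau B_\tau^\dagger,\qquad M=\mathbb E P_\tau,\qquad \Phi_\ell=(I-P_{\tau_\ell})\cdots(I-P_{\tau_1}).
$$

We regard these as operators on the $r$-dimensional space $\mathscr R(B)$, and write $0\le\mu_1\le\cdots\le\mu_r\le1$ for the eigenvalues of $M$ there. The matrix $T_\perp=T-BX_{LS}$ is annihilated by every $B_\tau^\dagger$. Hence, by induction,

$$
B(X_{LS}-X^{(\ell)})=\Phi_\ell BX_{LS},\qquad Z_\ell=T-BX^{(\ell)}=T_\perp+\Phi_\ell BX_{LS}. \tag{3}
$$

The classical bound is $\mathbb E\|\Phi_\ell\mathbf f\|_2^2\le(1-\mu_1)^\ell\|\mathbf f\|_2^2$. Conversely, $\mathbb E\Phi_\ell=(I-M)^\ell$. So if $BX_{LS}$ is an eigenvector for $\mu_1$, Jensen's inequality gives

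$$
\mathbb E\|X_{LS}-X^{(\ell)}\|_F^2\ge(1-\mu_1)^{2\ell}\|X_{LS}\|_F^2. \tag{4}
$$

The columns in (2) do not interact, so appending right-hand sides does not by itself change (4). All columns are, however, multiplied by the *same* random matrix $\Phi_\ell$. This is the property we exploit.

## 3 A deflated block Kaczmarz method with auxiliary right-hand sides

In this section, we cancel the unknown error against the errors of auxiliary problems whose solutions are known. The reason this works is that a single vector may shrink slowly under $\Phi_\ell$, while the volume spanned by $k+1$ vectors responds to $k+1$ eigenvalues of $M$.

### 3.1 On the decay of volumes under random linear maps

For a real matrix $\Psi$, define

$$
\mathcal V_q(\Psi)=\big(q!\,e_q(\Psi^T\Psi)\big)^{1/q}.
$$

This is a nondecreasing function of the singular values, and $\mathcal V_q(\Psi)=\mathcal V_q(\Psi^T)$. Expanding $(\sum_i\sigma_i^2(\Psi))^q$ shows that

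$$
\mathcal V_q(\Psi)\le\|\Psi\|_F^2. \tag{5}
$$

The first lemma bounds the error of the Gaussian range finder (Halko et al., 2011) by this quantity.

**Lemma 3.1** *Let $\Psi$ have $r$ columns, let $\Omega\in\mathbb R^{r\times k}$ be Gaussian, and let $q=k+1$. Then*

$$
\mathbb E\|(I-\Pi_{\Psi\Omega})\Psi\|_F^2\le\mathcal V_q(\Psi).
$$

**Proof** For $k=0$ the two sides are equal. If $\operatorname{rank}(\Psi)\le k$, the left-hand side is zero. So assume that $\operatorname{rank}(\Psi)\ge q\ge2$.

First, let $\mathbf g$ be an independent Gaussian vector and put $G=[\Omega,\mathbf g]^T\Psi^T\Psi[\Omega,\mathbf g]$. This matrix is almost surely positive definite. By the Schur complement formula,

$$
\mathbb E\|(I-\Pi_{\Psi\Omega})\Psi\|_F^2=\mathbb E\|(I-\Pi_{\Psi\Omega})\Psi\mathbf g\|_2^2=\mathbb E\frac1{(G^{-1})_{qq}}=\mathbb E\frac1{\mathbf u^TG^{-1}\mathbf u},
$$

where $\mathbf u$ is uniform on the unit sphere of $\mathbb R^q$ and independent of $G$. The last equality holds because $O^TGO$ has the same law as $G$ for every orthogonal $O$.

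Second, compute the volume of the ellipsoid $\{\mathbf x:\mathbf x^TG^{-1}\mathbf x\le1\}$ in polar coordinates. This gives

$$
\mathbb E_{\mathbf u}(\mathbf u^TG^{-1}\mathbf u)^{-q/2}=(\det G)^{1/2}.
$$

Since $q/2\ge1$, Jensen's inequality yields $\mathbb E_{\mathbf u}(\mathbf u^TG^{-1}\mathbf u)^{-1}\le(\det G)^{1/q}$.

Finally, by rotational invariance we may take $\Psi^T\Psi$ to be diagonal. The squared determinant of a $q\times q$ Gaussian matrix has mean $q!$, so the Cauchy–Binet formula gives $\mathbb E\det G=q!\,e_q(\Psi^T\Psi)$. Therefore $\mathbb E(\det G)^{1/q}\le(\mathbb E\det G)^{1/q}=\mathcal V_q(\Psi)$. □

The second lemma uses the theorem of Marcus and Lopes (1957) that $A\mapsto e_q(A)^{1/q}$ is concave on positive semidefinite matrices.

**Lemma 3.2** *Let $C$ be a random $N\times N$ matrix with $\mathbb E(C^TC)\preceq G$, where $G$ has eigenvalues $g_1\ge\cdots\ge g_N$ and $q\le N$. Then, for every fixed $\Psi$ with $N$ rows,*

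$$
\mathbb E\,\mathcal V_q(C\Psi)\le(g_1\cdots g_q)^{1/q}\,\mathcal V_q(\Psi).
$$

**Proof** By concavity and monotonicity,

$$
\mathbb E\,e_q(\Psi^TC^TC\Psi)^{1/q}\le e_q(\Psi^TG\Psi)^{1/q}.
$$

For any matrix $A$ we have $e_q(A^TA)=\|\wedge^qA\|_F^2$, and compound matrices are multiplicative. Hence

$$
e_q(\Psi^TG\Psi)\le\|\wedge^qG^{1/2}\|_2^2\,\|\wedge^q\Psi\|_F^2=g_1\cdots g_q\,e_q(\Psi^T\Psi),
$$

which proves the lemma. □

**Remark 1** Tracking volumes is the standard way to obtain sums of Lyapunov exponents (Benettin et al., 1980). Determinants have also served as potentials for stochastic subspace iterations (De Sa et al., 2015), and the auxiliary block below is such an iteration, of the type studied by Oja and Karhunen (1985). Here it runs with a full step and need not approach any eigenspace of $M$. Lemma 3.1 makes such convergence unnecessary.

### 3.2 The algorithm and its convergence

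---

**Algorithm 1** A deflated randomized block Kaczmarz method

**Input:** The columns of $B$ on demand, the matrix $T$, the integer $k$, the distribution of $\tau$, and the number of steps $\ell$.
**Output:** An approximation $\widehat X^{(\ell)}$ to $X_{LS}$.

1. Draw a Gaussian matrix $\Omega\in\mathbb R^{r\times k}$, and accumulate $B\Omega$ in one sweep over the columns;
2. Set $X=0$, $Z=T$, $E=\Omega$ and $Y=B\Omega$;
3. **repeat** Steps 4–5 $\ell$ times:
4. &emsp;Draw $\tau$ independently, and compute $[W,W']=B_\tau^\dagger[Z,Y]$;
5. &emsp;Add $W$ to $X(\tau,:)$, subtract $W'$ from $E(\tau,:)$, and subtract $B_\tau[W,W']$ from $[Z,Y]$;
6. Return $\widehat X^{(\ell)}=X+EY^\dagger Z$.

---

Steps 3–5 are the iteration (2) for the right-hand sides $[T,B\Omega]$. The matrix $E$ is the known error of the auxiliary problems, and $Y=BE$ throughout.

**Theorem 3.3** *For every $T$, every distribution of $\tau$ and every $\ell\ge0$, Algorithm 1 satisfies*

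$$
\mathbb E\|B(X_{LS}-\widehat X^{(\ell)})\|_F^2\le\rho_k^{\,\ell}\,\|B\|_F^2\,\|X_{LS}\|_2^2, \tag{6}
$$

*with $\rho_k$ defined in (1). Consequently, with $\kappa_F=\|B\|_F/\sigma_r(B)$,*

$$
\mathbb E\|X_{LS}-\widehat X^{(\ell)}\|_F^2\le\rho_k^{\,\ell}\,\kappa_F^2\,\|X_{LS}\|_2^2. \tag{7}
$$

*Moreover, $\limsup_{\ell\to\infty}\|X_{LS}-\widehat X^{(\ell)}\|_F^{2/\ell}\le\rho_k$ almost surely.*

**Proof** First, put $\Psi_\ell=\Phi_\ell B$. By (3), in Step 6 we have $Y=\Psi_\ell\Omega$ and $Z=T_\perp+\Psi_\ell X_{LS}$. Since $\mathscr R(Y)\subseteq\mathscr R(B)$, we also have $Y^\dagger T_\perp=0$. Thus

$$
B(X_{LS}-\widehat X^{(\ell)})=\Psi_\ell X_{LS}-YY^\dagger Z=(I-\Pi_{\Psi_\ell\Omega})\Psi_\ell X_{LS}. \tag{8}
$$

The blocks are independent of $\Omega$. Conditioning on them and applying Lemma 3.1 gives

$$
\mathbb E\|B(X_{LS}-\widehat X^{(\ell)})\|_F^2\le\|X_{LS}\|_2^2\;\mathbb E\,\mathcal V_q(\Psi_\ell). \tag{9}
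$$

Second, $C=I-P_\tau$ satisfies $\mathbb E(C^TC)=I-M$ on $\mathscr R(B)$. Lemma 3.2, applied conditionally on $\Psi_{\ell-1}$, gives $\mathbb E\mathcal V_q(\Psi_\ell)\le\rho_k\,\mathbb E\mathcal V_q(\Psi_{\ell-1})$. By (5), $\mathcal V_q(\Psi_0)\le\|B\|_F^2$. This proves (6), and (7) follows.

Finally, fix $\rho>\rho_k$. By (7) and Markov's inequality, the probabilities that the squared error exceeds $\rho^\ell$ are summable. The Borel–Cantelli lemma gives the last assertion. □

**Remark 2** If single columns are drawn with probabilities proportional to their squared norms, then $M=BB^T/\|B\|_F^2$, and

$$
\rho_k\le1-\frac{\sigma_{r-k}^2(B)+\cdots+\sigma_r^2(B)}{(k+1)\,\|B\|_F^2}. \tag{10}
$$

If $\tau$ is uniform on a partition into $p$ blocks with $\|B_\tau\|_2^2\le\beta$, then $M\succeq BB^T/(p\beta)$, and (10) holds with $p\beta$ in place of $\|B\|_F^2$. For any distribution,

$$
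\rho_{2j-1}\le1-\mu_{j+1}/2. \tag{11}
$$

So $2j-1$ auxiliary right-hand sides remove the $j$ smallest eigenvalues from (6), however small they are.

**Remark 3** Suppose that $B$ is a kernel matrix of $m$-dimensional data and that $|\tau|=b$. A step of (2) costs $\mathcal O(nb(m+b+d))$ flops, and the auxiliary problems add $\mathcal O(nbk)$. The order of the cost is therefore unchanged for $k\le m+b+d$. The extra storage is $\mathcal O(nk)$, and Step 6 costs $\mathcal O(nk(k+d))$. Step 1 generates each column once, takes $\mathcal O(nrk)$ further flops, and does not store $B$.

We next consider the row-action method for a consistent system $BX=T$. Here $\tau\subseteq[n]$, and a step adds $B(\tau,:)^\dagger\big(T(\tau,:)-B(\tau,:)X\big)$ to $X$.

**Corollary 3.4** *Run the row-action method on $BX=T$ from $X=0$ and on $BE=0$ from $E=\Omega$, with the same rows. Return $\widehat X^{(\ell)}=X+E(BE)^\dagger(T-BX)$. Then Theorem 3.3 holds with $P_\tau=B(\tau,:)^\dagger B(\tau,:)$, acting on $\mathbb R^r$.*

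**Proof** Now $X_{LS}-X=\Phi_\ell X_{LS}$ and $E=\Phi_\ell\Omega$. Hence (8) and (9) hold with $\Psi_\ell=B\Phi_\ell$. We have $\mathcal V_q(B\Phi_\ell)=\mathcal V_q(\Phi_\ell^TB^T)$, and $\Phi_\ell^T$ has the same law as $\Phi_\ell$. Lemma 3.2 and (5) then give $\mathbb E\mathcal V_q(\Psi_\ell)\le\rho_k^\ell\|B\|_F^2$, and the rest of the proof is unchanged. □

In particular, (10) holds for the method of Strohmer and Vershynin (2009), whose rate is the case $k=0$.

## 4 A deflated block Kaczmarz method with momentum

In this section, we use the accelerated iteration of Tu et al. (2017) and Gower et al. (2018). Its usual analysis needs a parameter $\theta\le\mu_1$. We allow a much larger $\theta$, and let the auxiliary problems handle the eigenvalues below it.

Fix $\theta\in(0,1]$. Let $H$ have the eigenvectors of $M$ and the eigenvalues $\max\{\mu_i,\theta\}$. Choose $\nu\ge1$ such that

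$$
\mathbb E(P_\tau H^{-1}P_\tau)\preceq\nu M. \tag{12}
$$

When $\mu_1>0$, the usual parameter $\nu$, defined with $M$ in place of $H$, is admissible because $H\succeq M$. If there are $p$ equally likely blocks, then $\nu=p$ is admissible. Indeed, $H\succeq P_\tau/p$ gives $\|H^{-1/2}P_\tau\|_2^2\le p$, and so $P_\tau H^{-1}P_\tau\preceq pP_\tau$.

---

**Algorithm 2** A deflated randomized block Kaczmarz method with momentum

**Input:** The input of Algorithm 1, and the parameters $\theta$ and $\nu$.
**Output:** An approximation $\widehat X^{(\ell)}$ to $X_{LS}$.

1. Draw $\Omega$ and form $B\Omega$ as in Algorithm 1. Set $\alpha=\sqrt{\theta/\nu}$ and $\gamma=\alpha/\theta$;
2. Set $U=V=0\in\mathbb R^{r\times(d+k)}$ and $R_U=R_V=[T,B\Omega]$;
3. **repeat** Steps 4–6 $\ell$ times:
4. &emsp;Replace $(U,V)$ by $\big(\frac{U+\alpha V}{1+\alpha},\frac{V+\alpha U}{1+\alpha}\big)$, and likewise for $(R_U,R_V)$;
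5. &emsp;Draw $\tau$ independently, and compute $W=B_\tau^\dagger R_U$;
6. &emsp;Add $W$ to $U(\tau,:)$ and $\gamma W$ to $V(\tau,:)$. Subtract $B_\tau W$ from $R_U$ and $\gamma B_\tau W$ from $R_V$;
7. Write $U=[X,\Omega-E]$ and $R_U=[Z,Y]$, and return $\widehat X^{(\ell)}=X+EY^\dagger Z$.

---

**Theorem 4.1** *Let $w_i=\min\{1,\mu_i/\theta\}$. Under (12), Algorithm 2 satisfies*

$$
\mathbb E\|B(X_{LS}-\widehat X^{(\ell)})\|_F^2\le2\Big(1-\sqrt{\frac\theta\nu}\cdot\frac{w_1+\cdots+w_{k+1}}{k+1}\Big)^{\ell}\|B\|_F^2\|X_{LS}\|_2^2.
$$

*In particular, if $k=2j-1$ and $\theta\le\mu_{j+1}$, the convergence factor is at most $1-\frac12\sqrt{\theta/\nu}$.*

**Proof** Consider one right-hand side with least squares solution $\mathbf a$. Let $\mathbf x$ and $\mathbf v$ be the errors of the corresponding columns of $U$ and $V$, multiplied by $B$. Initially $\mathbf x=\mathbf v=B\mathbf a$, and one step is

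$$
\mathbf y=\frac{\mathbf x+\alpha\mathbf v}{1+\alpha},\quad \mathbf z=\frac{\mathbf v+\alpha\mathbf x}{1+\alpha},\quad \mathbf x^+=\mathbf y-P_\tau\mathbf y,\quad \mathbf v^+=\mathbf z-\gamma P_\tau\mathbf y.
$$

Define $\|(\mathbf x,\mathbf v)\|_*^2=\|\mathbf x\|_2^2+\theta\,\mathbf v^TH^{-1}\mathbf v$.

First, $\mathbb E\|\mathbf x^+\|_2^2=\|\mathbf y\|_2^2-\mathbf y^TM\mathbf y$. By (12) and $\theta\gamma^2\nu=1$,

$$
\theta\,\mathbb E\big[(\mathbf v^+)^TH^{-1}\mathbf v^+\big]\le\theta\,\mathbf z^TH^{-1}\mathbf z-2\alpha\,\mathbf z^TH^{-1}M\mathbf y+\mathbf y^TM\mathbf y.
$$

We add these relations and use coordinates in an orthonormal eigenbasis of $M$. With $h_i=\theta/\max\{\mu_i,\theta\}$, we get

$$
\mathbb E\|(\mathbf x^+,\mathbf v^+)\|_*^2\le\sum_{i=1}^r\big(y_i^2+h_iz_i^2-2\alpha w_iy_iz_i\big). \tag{13}
$$

Second, we bound one term, dropping the index $i$. We have $z=(1-\alpha)v+\alpha y$ and $x=y+\alpha(y-v)$. Since $h\le1$ and $\alpha\le1$, convexity gives $hz^2\le(1-\alpha)hv^2+\alpha y^2$. Direct expansion gives

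$$
(1+\alpha)y^2-2\alpha yz=(1-\alpha)\big(x^2-\alpha^2(y-v)^2\big).
$$

Therefore

$$
y^2+hz^2-2\alpha yz\le(1-\alpha)(x^2+hv^2). \tag{14}
$$

This is the standard estimate, and it settles the terms with $\mu_i\ge\theta$, for which $w_i=1$.

For the other terms, $h_i=1$. Here we also use

$$
y^2+z^2=\frac{(x+v)^2}2+\Big(\frac{1-\alpha}{1+\alpha}\Big)^2\frac{(x-v)^2}2\le(1-\alpha)(x^2+v^2)+\alpha\frac{(x+v)^2}2. \tag{15}
$$

Adding $w$ times (14) and $1-w$ times (15) yields

$$
y^2+z^2-2\alpha wyz\le(1-\alpha)(x^2+v^2)+\alpha(1-w)\frac{(x+v)^2}2.
$$

The quadratic form on the right has eigenvalues $1-\alpha w$ and $1-\alpha$.

Finally, let $C$ be the matrix of one step in the coordinates $(\mathbf x,\theta^{1/2}H^{-1/2}\mathbf v)$, in which $\|\cdot\|_*$ is Euclidean. We have shown that $\mathbb E(C^TC)\preceq G$, where the $q$ largest eigenvalues of $G$ are $1-\alpha w_1,\dots,1-\alpha w_q$. Let $\Xi_\ell$ map $\mathbf a$ to the state after $\ell$ steps, in these coordinates. Then $\|\Xi_0\|_F^2\le2\|B\|_F^2$, and Lemma 3.2 gives

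$$
\mathbb E\mathcal V_q(\Xi_\ell)\le2\|B\|_F^2\prod_{i=1}^q(1-\alpha w_i)^{\ell/q}.
$$

The map $\Psi_\ell:\mathbf a\mapsto\mathbf x$ is a row block of $\Xi_\ell$, so $\mathcal V_q(\Psi_\ell)\le\mathcal V_q(\Xi_\ell)$. Relations (8) and (9) hold for this $\Psi_\ell$, since all right-hand sides undergo the same linear iteration. The arithmetic–geometric mean inequality completes the proof. □

**Remark 4** Let the columns of $B$ have unit norm and be sampled singly and uniformly. Take $\nu=r$, $\theta=\sigma_{r-j}^2(B)/r$ and $k=2j-1$, and count $r$ steps as one sweep. Table 2 compares the resulting bounds. For the last three rows, a sweep over a dense $B$ costs $\mathcal O(nr(d+j))$ flops. Note that $1\le\sigma_1\le\sqrt r$, and that $\sigma_1$ is of order $\sqrt r$ when the entries of $B$ are positive and of comparable size, as for a wide Gaussian kernel.

**Table 2** Bounds on the number of sweeps, up to constants and a logarithm, with $\sigma_i=\sigma_i(B)$

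| Method | Sweeps |
|---|---|
| Iteration (2) | $\sigma_r^{-2}$ |
| Iteration (2) with momentum | $\sigma_r^{-1}$ |
| Block conjugate gradients on $B^TB$, block size $j+1$ | $\sigma_1\sigma_{r-j}^{-1}$ |
| Algorithm 1 | $1+\sigma_{r-j}^{-2}$ |
| Algorithm 2 | $1+\sigma_{r-j}^{-1}$ |

One could also locate the small singular vectors by an outer iteration with stochastic inner solves of shifted systems, in the spirit of Garber et al. (2016). We do not claim a lower flop count than every such nested scheme. They need a shift and inner tolerances, while Algorithm 1 needs neither.

## 5 On the sharpness of the convergence rate

The analogy with block conjugate gradients suggests the factor $1-\mu_{k+1}$ for Algorithm 1. We show in this section that this is false. We then show that a factor of that kind does hold for a limited time when the small eigenvalues are well separated from the rest.

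### 5.1 A lower bound that matches the exponent within a factor of two

**Theorem 5.1** *Let $0<a_1\le\cdots\le a_{k+1}<1$ and $\varepsilon>0$. There are a nonsingular matrix $B$, a right-hand side $T$ and a finite family of equally likely blocks with $|\mu_i-a_i|\le\varepsilon$ for $i\le k+1$, such that Algorithm 1 satisfies, almost surely,*

$$
\lim_{\ell\to\infty}\|X_{LS}-\widehat X^{(\ell)}\|_F^{2/\ell}\ge\rho_k^{\,2+\varepsilon}.
$$

**Proof** The idea is to let a rare pair of steps permute $q$ error directions, so that each direction experiences each decay rate equally often.

First, we construct the problem. Let $D=\operatorname{diag}(1-a_1,\dots,1-a_q)$, let $J$ be the $q\times q$ cyclic permutation matrix, and let $p\ge3$. Define a symmetric matrix $G$ of order $r=pq$ by its $q\times q$ blocks:

$$
G_{ss}=I,\qquad G_{p-1,p}=G_{p,p-1}^T=\tfrac14J,\qquad G_{st}=c_sc_tD\ \text{ for all other pairs},
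$$

where $\mathbf c=(1,\dots,1,\frac14,\frac14)^T\in\mathbb R^p$. The matrix $G-\mathbf c\mathbf c^T\otimes D$ is block diagonal. It has $p-2$ blocks equal to $I-D$, and the last block is

$$
I_{2q}+\frac14\begin{pmatrix}0&J\\J^T&0\end{pmatrix}-\frac1{16}\begin{pmatrix}D&D\\D&D\end{pmatrix},
$$

whose eigenvalues lie in $[\frac58,\frac54]$. Hence

$$
0\prec G-\mathbf c\mathbf c^T\otimes D\preceq2I, \tag{16}
$$

and $G$ is positive definite.

Put $B=G^{-1/2}$, $T=B\mathbf 1_r$ and $Q=G^{1/2}=[Q_1,\dots,Q_p]$, so that $Q_s^TQ_t=G_{st}$. Let the $s$-th block $\tau^{(s)}$ contain all indices except the $s$-th group of $q$. Since $Q^TB=I$, the orthonormal columns of $Q_s$ span the orthogonal complement of $\mathscr R(B_{\tau^{(s)}})$. Therefore

$$
I-P_{\tau^{(s)}}=Q_sQ_s^T,\qquad I-M=G/p.
$$

As $p-2\le\|\mathbf c\|_2^2\le p$, Weyl's inequality and (16) give $|\mu_i-a_i|\le2/p$ for $i\le q$.

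Second, let $s_1,s_2,\dots$ be the labels of the sampled blocks. Then

$$
\Phi_\ell=Q_{s_\ell}\Gamma_\ell Q_{s_1}^T,\qquad \Gamma_\ell=G_{s_\ell s_{\ell-1}}\cdots G_{s_2s_1}.
$$

Each $G_{ts}$ has exactly one nonzero entry in every row and column, and that entry is positive. The same is true of $\Gamma_\ell$, so its singular values are its nonzero entries.

Let $\pi_{ts}(i)$ be the row of the nonzero entry in column $i$ of $G_{ts}$. Fix $i_1$ and put $i_{m+1}=\pi_{s_{m+1}s_m}(i_m)$. The nonzero entry in column $i_1$ of $\Gamma_\ell$ is

$$
\prod_{m=1}^{\ell-1}(G_{s_{m+1}s_m})_{i_{m+1}i_m}.
$$

The pairs $(s_m,i_m)$ form a Markov chain on $[p]\times[q]$. It is doubly stochastic because each $\pi_{ts}$ is a permutation. It is irreducible because steps to or from $s=1$ preserve $i$, while the route $1\to p\to p-1\to1$ shifts $i$ cyclically. By the ergodic theorem for finite Markov chains, almost surely, for every $i\le q$,

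$$
\frac1\ell\log\sigma_i(\Gamma_\ell)\longrightarrow\log\lambda_p:=\frac1{p^2q}\sum_{s,t=1}^p\log|\det G_{ts}|. \tag{17}
$$

Third, $\Omega'=Q_{s_1}^TB\Omega$ is a $q\times k$ row block of $\Omega$. By (8),

$$
\|B(X_{LS}-\widehat X^{(\ell)})\|_F=\min_{\mathbf b\in\mathbb R^k}\|\Gamma_\ell(\mathbf 1_q-\Omega'\mathbf b)\|_2.
$$

Since $k<q$, the distance $\eta$ from $\mathbf 1_q$ to $\mathscr R(\Omega')$ is almost surely positive. The minimum above lies between $\eta\,\sigma_q(\Gamma_\ell)$ and $\eta\,\sigma_1(\Gamma_\ell)$. As $B$ is nonsingular, (17) shows that the limit in the theorem exists and equals $\lambda_p^2$.

Finally, let $p\to\infty$. All but $\mathcal O(p)$ of the blocks $G_{ts}$ equal $D$, and the others range over a fixed finite set of nonsingular matrices. Thus $\lambda_p$ tends to $(\det D)^{1/q}\in(0,1)$, and so does $\rho_k$. Every sufficiently large $p$ has the required properties. □

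**Remark 5** Take $a_1,\dots,a_k$ close to zero and $a_{k+1}=a$. The convergence factor is then close to $(1-a)^{2/(k+1)}$. Hence no bound of the form $1-c\,\mu_{k+1}$, with an absolute constant $c>0$, can hold for Algorithm 1.

### 5.2 A faster rate for well-separated small eigenvalues

We use the following bound from the proof of Theorem 10.5 in Halko et al. (2011). If $\Omega$ is Gaussian with $k\ge j+2$ columns, then

$$
\mathbb E\|(I-\Pi_{\Psi\Omega})\Psi\|_F^2\le\frac{k-1}{k-j-1}\sum_{i>j}\sigma_i^2(\Psi). \tag{18}
$$

**Theorem 5.2** *Let $1\le j\le k-2$, $S_j=\mu_1+\cdots+\mu_j$ and $\delta>0$. For each $\ell\ge1$, with probability at least $1-\delta-4\ell S_j$, Algorithm 1 satisfies*

$$
\|B(X_{LS}-\widehat X^{(\ell)})\|_F^2\le\frac{2(k-1)}{(k-j-1)\,\delta}\,(1-\mu_{j+1})^\ell\,\|B\|_F^2\|X_{LS}\|_2^2.
$$

**Proof** Write $\operatorname{vol}(F)=\det(F^TF)^{1/2}$. Let $U$ consist of orthonormal eigenvectors of $M$ for $\mu_1,\dots,\mu_j$.

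First, we show that $\operatorname{vol}(\Phi_\ell U)$ is rarely small. Let $\boldsymbol\xi=\wedge^jU$, a unit vector, and let $N=\mathbb E\wedge^j(I-P_\tau)$, a positive semidefinite matrix. The eigenvalues of $U^TP_\tau U$ lie in $[0,1]$, so

$$
\boldsymbol\xi^TN\boldsymbol\xi=\mathbb E\det(I-U^TP_\tau U)\ge1-\mathbb E\operatorname{tr}(U^TP_\tau U)=1-S_j.
$$

By independence and the inequalities of Jensen and Bernoulli,

$$
\mathbb E\operatorname{vol}(\Phi_\ell U)=\mathbb E\|(\wedge^j\Phi_\ell)\boldsymbol\xi\|_2\ge\boldsymbol\xi^TN^\ell\boldsymbol\xi\ge(\boldsymbol\xi^TN\boldsymbol\xi)^\ell\ge1-\ell S_j.
$$

Since $\operatorname{vol}(\Phi_\ell U)\le1$, Markov's inequality shows that the event $\mathcal A=\{\operatorname{vol}^2(\Phi_\ell U)\ge\frac12\}$ fails with probability at most $\ell S_j/(1-2^{-1/2})\le4\ell S_j$.

Second, let $F$ have $j+1$ independent columns in $\mathscr R(B)$, and let $Q$ be an orthonormal basis of their span. This span contains a unit vector $\mathbf u$ orthogonal to $U$, and $\mathbf u^TM\mathbf u\ge\mu_{j+1}$. The eigenvalues of $I-Q^TP_\tau Q$ lie in $[0,1]$, so its determinant is at most its smallest eigenvalue. Hence

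$$
\frac{\operatorname{vol}^2((I-P_\tau)F)}{\operatorname{vol}^2(F)}=\det(I-Q^TP_\tau Q)\le1-\mathbf u^TP_\tau\mathbf u.
$$

A zero volume remains zero. Taking expectations and iterating, we obtain for each column $B_i$ of $B$ that

$$
\mathbb E\operatorname{vol}^2(\Phi_\ell[U,B_i])\le(1-\mu_{j+1})^\ell\|B_i\|_2^2.
$$

Finally, on $\mathcal A$ the squared distance from $\Phi_\ell B_i$ to the $j$-dimensional space $\mathscr R(\Phi_\ell U)$ is at most $2\operatorname{vol}^2(\Phi_\ell[U,B_i])$. By the Eckart–Young theorem,

$$
\mathbb E\Big[\mathbb 1_{\mathcal A}\sum_{i>j}\sigma_i^2(\Phi_\ell B)\Big]\le2(1-\mu_{j+1})^\ell\|B\|_F^2.
$$

The event $\mathcal A$ depends only on the blocks. The result now follows from (8), (18) and Markov's inequality. □

Thus $j+2$ auxiliary right-hand sides give the full factor $1-\mu_{j+1}$ as long as $\ell\ll1/S_j$.

## 6 Examples

In this section, we work out four consequences of Theorem 3.3. They are analytic examples, and no numerical experiments are reported. Accuracy $\varepsilon$ means a mean squared error of at most $\varepsilon^2\|X_{LS}\|_F^2$, with $\varepsilon\le\frac12$.

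**Example 1** Consider the sampling rule of Li and Wu (2022, Algorithm 6, called Algorithm 7 in their text). Each step draws a uniformly random set of $b=r/p\ge2$ columns, and keeps the $\lceil b/2\rceil$ columns of largest norm. Assume that the column norms are distinct, and let $j=\lfloor b/2\rfloor$.

A column is kept exactly when its set contains at least $j$ shorter columns. Hence the $j$ shortest columns of $B$ are never used, while every other column is used with positive probability. The corresponding $j$ rows of $X^{(\ell)}$ remain zero. Unless those rows of $X_{LS}$ vanish, the iteration does not converge to $X_{LS}$. So Theorem 5.2 of that paper does not hold as stated for this rule.

The range of $M$ is the span of the other $r-j$ columns, and so $\mu_1=\cdots=\mu_j=0<\mu_{j+1}$. By Theorem 3.3, Algorithm 1 with the same rule converges linearly whenever $k\ge j$. This threshold is exact. The unused rows of $\widehat X^{(\ell)}$ have their columns in the range of a fixed $j\times k$ block of $\Omega$, and for $k<j$ this range almost surely misses any given nonzero vector. By Remark 3, taking $k=j$ does not change the order of the cost of a step.

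**Example 2** Let $B'$ be a fixed reduced Gaussian kernel matrix of full column rank. Form $B$ by adding near copies of $j$ of its reference vectors, each at distance at most $h$ from the original, as might happen with consecutive video frames. Assume that $B$ has full column rank, and sample single columns by their squared norms.

Two columns of $B$ differ by $\mathcal O(h)$, so $\mu_1=\mathcal O(h^2)$. By (4), iteration (2) needs at least of order $h^{-2}$ steps in the worst case. On the other hand, interlacing gives $\sigma_{r-j}(B)\ge\sigma_{r-j}(B')$, and $\|B\|_F^2\le nr$. By (7) and (11), Algorithm 1 with $k=2j-1$ needs $\mathcal O(\log(\kappa_F/\varepsilon))$ steps, with a constant independent of $h$.

**Example 3** A gap is not needed for a gain. Let $B=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{r\times r}$ and $d=1$, and sample as in Example 2. Then

$$
\sigma_{r+1-i}(B)=4\sin^2\frac{i\pi}{2r+2},\qquad\|B\|_F^2=6r-2.
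$$

Thus $\mu_1$ is of order $r^{-5}$, while (10) gives $1-\rho_k\ge q^4/(2(r+1)^5)$. A step costs $\mathcal O(q)$ flops. The worst-case work therefore changes from order $r^5\log(1/\varepsilon)$ to

$$
\mathcal O\big(r^5q^{-3}\log(r/\varepsilon)+rq^2\big).
$$

A direct solver is of course preferable for this matrix. The example shows that iterating on $q$ systems together can take far less total work than iterating on one.

**Example 4** Both ends of the spectrum can be removed together. Let $\lambda>0$, and draw $\tau$ with probability proportional to $\det(B_\tau^TB_\tau/\lambda)$. Then $M=B(B^TB+\lambda I)^{-1}B^T$ (Mutný et al., 2020). For $1\le b<r$, take $\lambda=b^{-1}\sum_{i>b}\sigma_i^2(B)$. The expected block size is $\operatorname{tr}(M)\le2b$. By (7) and (11), Algorithm 1 with $k=2j-1$ needs

$$
\mathcal O\Big(\Big(1+\frac rb\cdot\frac{\sigma_{b+1}^2(B)}{\sigma_{r-j}^2(B)}\Big)\log\frac{\kappa_F}\varepsilon\Big)
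$$

steps, not counting the cost of sampling. The $b$ largest and the $j$ smallest singular values enter only through the logarithm.

## 7 Concluding remarks

Right-hand sides that share their random blocks can reduce the number of Kaczmarz steps as well as the cost per right-hand side. With $k$ auxiliary problems, the smallest eigenvalue of the mean projection is replaced by the mean of the $k+1$ smallest. This exponent is correct within a factor of two in the worst case, and the device is compatible with momentum.

Algorithm 1 is the simpler choice, since it needs no spectral information. Algorithm 2 has the better bound for ill-conditioned problems when a lower estimate of $\mu_{j+1}$ is available. Neither bound offers much when the bottom of the spectrum is flat over many more than $k$ eigenvalues.

Two questions remain open. The construction in Theorem 5.1 uses large overlapping blocks, and we do not know whether single-column steps always attain an almost sure rate of order $\mu_{k+1}$. We have also not analyzed rounding errors. Only the range of $Y$ matters in the correction, so $Y$ may be reorthonormalized during Algorithm 1 if $E$ is transformed with it. How often this is needed deserves study.
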